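# Three Minimum Cuts Determine Two-Community Recovery under Fine-Grained Edge Privacy, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized social network, each user sees only her own relationships, and some relationships need more protection than others. Fine-grained relationship differential privacy (FGR-DP) therefore gives every pair of users its own budget. We determine, up to logarithmic factors, which budget matrices allow two hidden communities to be recovered exactly. We assume pure privacy, public budgets, and edges that are independent given the communities, with known probabilities. The budgets and probabilities are otherwise arbitrary and may differ for every pair. To each cut of the network we assign three capacities: one for a trusted curator, one for interactive local protocols, and one for one-round local protocols. In each model, recovery is impossible if some cut has capacity below a small constant, and possible if every cut has sufficiently large polylogarithmic capacity. The main case is the interactive one. Its capacity is a sum of squared per-user contributions, limited by the information in the edges themselves. The lower bound holds for any number of rounds. It is matched, up to a factor $O(\log^5 n)$ in capacity, by a protocol with $O(\log^2 n)$ rounds.

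## I. Introduction

No party in a decentralized online social network holds the whole graph. An analyst has to question the users, whose answers can expose their relationships. Local differential privacy limits this exposure by having the users randomize their answers.

Most work on private graph analysis uses one budget for all edges. Zheng, Deng, Zhang, Shen and Cao [1] observed that the most sensitive relationship then sets the noise level for the whole network. They introduced FGR-DP, in which each pair $e$ has a budget $\varepsilon_e$, and gave mechanisms for counting stars and triangles. Their results show that unequal budgets can be exploited. They leave open how much a given budget matrix allows an analyst to learn. The question matters to the analyst, and also to users who want to know what the lax budgets of other pairs reveal about them.

We answer it for exact recovery of two communities. This task depends on where the strict pairs lie, since a whole group can be hidden by protecting only its boundary.

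Local protocols raise two difficulties. First, a user can hide the sum of many edges behind a single noise term, so the worth of a set of edges depends on who holds them. Second, to form a useful sum she must already know how the other endpoints are grouped, which is what the protocol is trying to find. Power iteration can break this circle on a well-connected network, but an arbitrary budget matrix has no useful spectral gap. We show that the circle can always be broken at polylogarithmic cost: if every cut could be resolved with all other information given, then all cuts can be resolved with none given.

Our contributions are the following. Throughout, budgets are public, privacy is pure, and edges are conditionally independent with known probabilities.

1. We define central, interactive and one-round capacities of a cut. For every budget matrix, the minimum capacity decides exact recovery in the corresponding model, up to logarithmic factors (Theorem 1).
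2. We give an interactive protocol that needs no expansion, regularity or balance assumption. It combines noisy power iteration with the merging of clusters, and each edge is read by at most one message.
3. We prove lower bounds that allow both endpoints to report on an edge and constrain only their combined leakage. They bound the probability of guessing whether two given users are in the same community.
4. We show that two privacy levels already separate the three models polynomially. In the same example, assigning each user her strictest level loses a polynomial factor.

Section II reviews earlier work, and Section III fixes the model. Section IV defines the capacities and states the main theorem. Section V gives the mechanisms, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

**Graph analysis with LDP.** Relationship DP is due to Imola, Murakami and Chaudhuri [2], who also used matchings to prove one-round lower bounds. Eden et al. [3] proved interactive lower bounds for triangle counting. Chen and Peng [4] recently obtained near-optimal interactive subgraph counts. These results use a single budget.

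**Fine-grained privacy.** Budgets that vary across users or input values appear in [5]–[7]. The mechanisms of [1] handle per-edge budgets by giving each user the strictest level among her pairs. That paper proves no lower bounds.

**Community recovery.** Without privacy, exact recovery in the block model needs logarithmic degree [8]. The closest precedent for our theorem is the non-private minimum-cut criterion of Chen, Suh and Goldsmith [9]. Recovery under central edge privacy is studied in [10]–[12], and recovery from randomized response in [10], [13], [14]. The closest private protocol is the power iteration of Suppakitpaisarn and Mukherjee [15], for well-clustered graphs of minimum degree $\tilde\Omega(\sqrt n)$. All of these private results use a single budget. We know of no earlier characterization for per-edge budgets.

**Borrowed techniques.** Our protocol draws on the noisy power method [16] and on Borůvka's spanning-tree algorithm. Lemma 5 refines the Bernoulli cloning of Brennan, Bresler and Huleihel [17] so that only one copy depends on the data. The noise density in Lemma 6 is that of [18]. Splitting a test into a part limited by privacy and a part limited by sampling follows the spirit of [19]. The product structure of transcripts is used for interactive lower bounds in [20], [21]. Theorem 2 is a routine combination of the exponential mechanism [22] with cut counting [23].

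## III. Problem Statement and Preliminaries

### A. Notations

**Graph.** The users are $V=\{1,\dots,n\}$, with $n\ge2$. Each pair $e=\{i,j\}$ has a bit $A_e$, and user $i$ holds the row $\mathbf a_i=(A_{ij})_{j\ne i}$. For $\emptyset\ne U\subsetneq V$, the cut $\partial U$ is the set of pairs with exactly one endpoint in $U$. Norms are Euclidean, $\log$ has base 2, and TV is total variation distance.

**Protocols.** A *central mechanism* sees the whole graph, and its transcript is its output. An *interactive local protocol* has finitely many rounds. In each round, every user independently broadcasts a message whose law depends on her row, the earlier messages and public coins. Private memory adds nothing, since a user can resample it given her row and the history. A *one-round protocol* has a single round.

For fixed public coins, the probability of a local transcript $t$ has the form
$$P(t\mid A)=\prod_{i\in V}Q_i(t,\mathbf a_i).\tag{1}$$
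For continuous messages, sums over transcripts are read as integrals of densities.

**Definition 1 (FGR-DP [1]).** Let $\varepsilon_e\in[0,\infty)$ be public budgets. A mechanism or protocol satisfies FGR-DP if, for every graph, every pair $e$ and every value of the public coins, changing $A_e$ changes the probability of each set of transcripts by a factor of at most $\mathrm e^{\varepsilon_e}$.

Put $\kappa_e=2\sinh(\varepsilon_e/2)$. Then $\kappa_e=\Theta(\varepsilon_e)$ for $\varepsilon_e\le1$, and for all budgets
$$\kappa_e^2=(\mathrm e^{\varepsilon_e}-1)(1-\mathrm e^{-\varepsilon_e})<\mathrm e^{\varepsilon_e},\qquad \min\{\kappa_e,4\}\le4\varepsilon_e.\tag{2}$$

**Lemma 1.** Suppose two laws satisfy $\mathrm e^{-\varepsilon_e}P_0\le P_1\le\mathrm e^{\varepsilon_e}P_0$. Then every mixture $P$ of them satisfies $\sum_t(P_1(t)-P_0(t))^2/P(t)\le\kappa_e^2$. In particular, $\mathrm{TV}(P_0,P_1)\le\kappa_e/2$.

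*Proof.* Under $P_0$, the ratio $L=P_1/P_0$ has mean 1 and satisfies $(\mathrm e^{\varepsilon_e}-L)(L-\mathrm e^{-\varepsilon_e})\ge0$. Hence $\operatorname{Var}L\le\kappa_e^2$, which is the case $P=P_0$. The case $P=P_1$ is symmetric, and mixtures follow from convexity of $1/x$. Cauchy–Schwarz gives the last claim. ∎

**Lemma 2 (Karger and Stein [23]).** Suppose a graph on $n$ vertices with nonnegative weights has minimum cut $\lambda>0$. For each integer $k\ge1$, at most $n^{2k}$ cuts have weight at most $k\lambda$.

### B. Problem Statement

**System model.** The users have hidden labels $\sigma\in\{\pm1\}^V$. Given $\sigma$, the bits are independent. For $e=\{i,j\}$, we have $A_e=1$ with probability $p_e$ if $\sigma_i=\sigma_j$, and with probability $q_e$ otherwise. The numbers $p_e,q_e\in[0,1]$ are public and arbitrary. The analyst achieves *exact recovery* if she outputs $\sigma$ or $-\sigma$. Privacy must hold on all graphs, whether or not they come from this model.

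Both endpoints can complement a bit, so we may assume $p_e+q_e\le1$.

**Table I: Symbols for a pair $e=\{i,j\}$**

| Symbol | Meaning |
|---|---|
| $\mu_e=(p_e+q_e)/2$ | average edge probability |
| $v_e=\mu_e(1-\mu_e)$ | variance at that probability |
| $\delta_e=\lvert p_e-q_e\rvert/2$ | size of the signal |
| $\eta_e$ | $1$ if $p_e\ge q_e$, and $-1$ otherwise |
| $s_e=s_e(\sigma)=\eta_e\sigma_i\sigma_j$ | sign of the signal |
| $h_e=\delta_e^2/v_e$ | information without privacy |
| $c_e=\kappa_e\delta_e$ | signal weighted by the budget |

With these symbols,
$$\Pr[A_e=1]=\mu_e+\delta_es_e,\qquad \delta_e\le\mu_e\le2v_e,\qquad h_e\le\min\{1,2\delta_e\}.\tag{3}$$
Pairs with $\delta_e=0$ are omitted from all cuts and are not read by our mechanisms.

## IV. Cut Capacities

### A. Definition

For a set $F$ of pairs, let
$$\Psi_{\rm cen}(F)=\sum_{e\in F}c_e,\qquad \Psi_{\rm int}(F)=\sum_{i\in V}\Big(\sum_{e\in F:\,i\in e}c_e\Big)^2,\qquad \Psi_{\rm one}(F)=\sum_{e\in F}c_e^2 .$$

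**Definition 2 (Capacity).** For $\star\in\{\mathrm{cen},\mathrm{int},\mathrm{one}\}$, put
$$\Phi_\star(F)=\min_{F'\subseteq F}\Big[\Psi_\star(F')+\sum_{e\in F\setminus F'}h_e\Big],\qquad \Phi^*_\star=\min_{\emptyset\ne U\subsetneq V}\Phi_\star(\partial U).$$

Privacy is the bottleneck on $F'$, and the randomness of the graph is the bottleneck on the remaining pairs. The central and one-round capacities are ordinary cut functions, with weights $\min\{c_e,h_e\}$ and $\min\{c_e^2,h_e\}$. The interactive capacity is not additive over pairs. All three are monotone in $F$, and $\Phi_{\rm int}\ge\Phi_{\rm one}$.

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all $n\ge2$, all public budgets $\varepsilon_e\in[0,\infty)$ and all public probabilities $p_e,q_e$.

**(a)** Exact recovery under FGR-DP, with probability at least $1-1/n$ for every $\sigma$, is achieved by

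- a central mechanism, if $\Phi^*_{\rm cen}\ge C\log n$;
- a local protocol with $O(\log^2n)$ rounds, if $\Phi^*_{\rm int}\ge C\log^5n$;
- a one-round local protocol, if $\Phi^*_{\rm one}\ge C\log n$.

**(b)** Let $\sigma$ be uniform, and let $i\in U$ and $j\notin U$. In model $\star$, every procedure satisfying FGR-DP guesses $\sigma_i\sigma_j$ with probability at most
$$\tfrac12+\tfrac32\sqrt{\Phi_\star(\partial U)}.$$
In the interactive model this holds for any number of rounds. In particular, if $\Phi^*_\star\le1/81$, exact recovery has probability at most $2/3$.

**Example 1 (Two levels).** Let $p_e=3/4$ and $q_e=1/4$. Divide the users into two public groups of size $n/2$, unrelated to the communities. Give budget 1 to pairs within a group and budget $\varepsilon\le1$ to pairs between the groups.

A cut that splits a group has capacity $\Omega(n)$ in all three models. The cut between the groups has central capacity $\Theta(n^2\varepsilon)$ and one-round capacity $\Theta(n^2\varepsilon^2)$. Its interactive capacity is $\Theta(\min\{n^3\varepsilon^2,n^2\})$. Indeed, either $F'$ contains half of the cut and Cauchy–Schwarz gives $\Omega(n^3\varepsilon^2)$, or the remaining pairs contribute $\Omega(n^2)$.

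If each user instead adopts her strictest level, all pairs have budget $\varepsilon$. Every cut contains a star of $n/2$ pairs, and singleton cuts are stars, so singleton cuts determine the order of each minimum. Table II lists the resulting thresholds.

**Table II: Smallest $\varepsilon$ allowing recovery in Example 1, up to logarithmic factors**

| | Central | Interactive | One round |
|---|---|---|---|
| Per-pair budgets | $n^{-2}$ | $n^{-3/2}$ | $n^{-1}$ |
| Strictest level of each user | $n^{-1}$ | $n^{-1}$ | $n^{-1/2}$ |

**Example 2 (Core users).** Keep the same probabilities. Give budget 0 to all pairs within a core of at most $n/2$ users, and budget $\varepsilon\le 1$ to all other pairs. Every cut still contains a star of $n/4$ pairs with budget $\varepsilon$. The thresholds are therefore those in the last row of Table II. Perfect protection of the core's edges does not hide the core's communities. This is an instance of the effect of correlations described in [24].

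### B. Implementation

The interactive capacity has two dual uses. A large capacity tells us how to weight the pairs of a cut and which endpoint should report each one.

**Lemma 3.** Suppose $\Phi_{\rm int}(F)>0$. One convex quadratic program yields a number $J\ge\Phi_{\rm int}(F)/4$, a probability vector $(f_e)_{e\in F}$, owners $o(e)\in e$ and scales $b_i\ge(nJ)^{-1/2}$ such that
$$f_e\le c_eb_{o(e)},\qquad f_e\le\frac{2\delta_e}{J},\qquad \sum_ib_i^2+\sum_e\frac{f_e^2}{h_e}\le\frac5J.\tag{4}$$

*Proof.* For $x\in[0,\infty)^F$, put $D_i=\sum_{e\ni i}c_ex_e$. Let $x$ minimize
$$\sum_iD_i^2+\sum_eh_e(1-x_e)^2,$$
and let $J$ be the minimum value. Taking $F'=\{e:x_e\ge1/2\}$ shows that $\Phi_{\rm int}(F)\le4J$.

For $e=\{i,j\}$, optimality gives $h_e(1-x_e)\le c_e(D_i+D_j)$, with equality if $x_e>0$. In particular $x_e\le1$, and
$$\sum_eh_e(1-x_e)=\sum_eh_e(1-x_e)^2+\sum_{e=\{i,j\}}x_ec_e(D_i+D_j)=J.$$
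Set $f_e=h_e(1-x_e)/J$ and $b_i=\max\{2D_i/J,(nJ)^{-1/2}\}$. Let $o(e)$ be an endpoint with the larger value of $D$. The first bound in (4) follows from optimality, and the second from $h_e\le2\delta_e$. The left side of the third is at most $4J/J^2+1/J$. ∎

A small capacity lets us change a cut one matching at a time.

**Lemma 4.** Let $x\ge0$ be a vector indexed by pairs, and let $D_i=\sum_{e\ni i}x_e$. Then $x$ is a finite sum of nonnegative vectors $x^{(k)}$, each supported on a matching, with $\sum_k\|x^{(k)}\|\le\sqrt2\,\|D\|$.

*Proof.* Let $\mathcal K$ be the convex hull of the nonnegative vectors of norm at most 1 that are supported on matchings. It is compact, and its support function is $w\mapsto\max_M\|w^+_M\|$. Here $w_M^+$ is the positive part of $w$ restricted to the matching $M$.

Given $w$, build $M$ greedily in decreasing order of $w_e^+$. Let $\alpha_i$ be the weight $w_e^+$ of the matched pair at $i$, or 0 if there is none. Then $w_{ij}^+\le\alpha_i+\alpha_j$ for every pair, so
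$$\langle w,x\rangle\le\langle\alpha,D\rangle\le\sqrt2\,\|w_M^+\|\,\|D\|.$$
By the separation theorem, $x\in\sqrt2\,\|D\|\,\mathcal K$. ∎

## V. Community Recovery Mechanisms

### A. Central and One-Round Recovery

**Theorem 2.** The first and third statements of Theorem 1(a) hold when $\Phi^*_{\rm cen}\ge48\ln n$ and $\Phi^*_{\rm one}\ge96\ln n$, respectively.

*Proof.* Take weights $0\le w_e\le\delta_e/(2v_e)\le1$. Put $Y_e=w_e(A_e-\mu_e)$ and $\omega_e=w_e\delta_e$. The average of $\mathbb E(A_e-\mu_e)^2$ over the two values of $s_e$ is $v_e$. Hence
$$|Y_e|\le1,\qquad \mathbb E[s_eY_e]=\omega_e,\qquad \mathbb EY_e^2\le2w_e^2v_e\le\omega_e.$$

Output $\tau\in\{\pm1\}^V$ with probability proportional to $\exp(\frac14\sum_eY_es_e(\tau))$. Let $\sigma^U$ denote $\sigma$ with the labels in $U$ reversed. Since $\mathrm e^y\le1+y+y^2$ for $|y|\le1$,
$$\Pr[\tau=\pm\sigma^U]\le\mathbb E\exp\Big(-\frac12\sum_{e\in\partial U}s_eY_e\Big)\le\exp\Big(-\frac14\sum_{e\in\partial U}\omega_e\Big).$$
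If the minimum $\omega$-cut is at least $24\ln n$, Lemma 2 bounds the failure probability by $\sum_{k\ge1}n^{2(k+1)-6k}\le1/n$.

The curator takes $w_e=\frac12\min\{\kappa_e,\delta_e/v_e\}$, so that $\omega_e=\frac12\min\{c_e,h_e\}$. Changing $A_e$ changes each log-probability by at most $w_e/2$, which is at most $\varepsilon_e$ by (2).

In the one-round protocol, one endpoint reports $A_e$ flipped with probability $1/(1+\mathrm e^{\varepsilon_e})$. The reports follow a model of the same form, with
$$\tilde\delta_e=\delta_e\tanh\frac{\varepsilon_e}2,\qquad \tilde v_e=v_e\tanh^2\frac{\varepsilon_e}2+\frac1{4\cosh^2(\varepsilon_e/2)}.$$
Thus $\tilde h_e=h_ec_e^2/(h_e+c_e^2)\ge\frac12\min\{c_e^2,h_e\}$. Apply the estimator to the reports with $w_e=\tilde\delta_e/(2\tilde v_e)$, so that $\omega_e=\tilde h_e/2$. ∎

### B. Reporting Edges

The interactive protocol asks about a pair several times and needs an independent observation each time. The next lemma supplies these observations without dividing the budget.

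**Lemma 5 (Copying).** Let $0<\delta\le\mu\le1/2$, let $K\ge1$ be an integer, and put $\delta'=\delta/(4K)$. There is a random pair $W^0,W^1\in\{0,1\}^K$, always differing in at most one coordinate, with the following property. For either $s=\pm1$, if $A\sim\mathrm{Ber}(\mu+s\delta)$ is independent of the pair, then the coordinates of $W^A$ are independent $\mathrm{Ber}(\mu+s\delta')$ bits.

*Proof.* Let $\nu_p=\mathrm{Ber}(p)^{\otimes K}$ and $I=[\mu-\delta',\mu+\delta']$. Write $\nu_\pm=\nu_{\mu\pm\delta'}$ and $\bar\nu=(\nu_++\nu_-)/2$.

For each $x$ and each $k$ with $x_k=0$, give mass
$$\frac1{2\delta}\int_I\frac{\nu_p(x)}{1-p}\,dp$$
to the outcome in which $W^0=x$ and $W^1$ is $x$ with bit $k$ raised. The total mass so assigned to $W^0=x$, and to $W^1=x$, is respectively
$$m_0(x)=\frac{K-|x|}{2\delta}\int_I\frac{\nu_p(x)}{1-p}\,dp,\qquad m_1(x)=\frac{|x|}{2\delta}\int_I\frac{\nu_p(x)}p\,dp,$$
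where $|x|$ is the number of ones. Differentiating $\nu_p$ in $p$ shows that $m_1-m_0=(\nu_+-\nu_-)/(2\delta)$.

Give the outcome $W^0=W^1=x$ mass $\bar\nu(x)-\mu m_1(x)-(1-\mu)m_0(x)$. We check that this is nonnegative. For $p\in I$, both $\mu/p$ and $(1-\mu)/(1-p)$ are at most $4/3$. Also
$$\nu_p\le\Big(\frac{4K+1}{4K-1}\Big)^K\bar\nu\le\mathrm e^{2/3}\bar\nu\le2\bar\nu.$$
So $\mu m_1+(1-\mu)m_0\le K\frac{\delta'}\delta\cdot\frac43\cdot2\bar\nu=\frac23\bar\nu$.

The resulting measure of $W^A$ is $\bar\nu+s\delta(m_1-m_0)=\nu_{\mu+s\delta'}$. This also shows that the assigned masses sum to 1. ∎

Next we describe how a user reports a weighted sum of bits $B_e$. The public inputs are vectors $x_e\in\mathbb R^R$ with $\|x_e\|\le2$, a scale $b>0$, and weights $0\le w_e\le\kappa_eb$. A large budget permits a weight much larger than $b$. To exploit this, the user adds large noise when such a bit is 1, and only rarely otherwise.

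> **Algorithm 1: Reporting a weighted sum**
>
> 1. Let $\ell_e$ be the least integer $\ell\ge0$ with $w_e\le4\cdot2^\ell b$. Let $L=\max_e\ell_e$ and $\beta_\ell=16\cdot2^\ell b$.
> 2. Independently and privately, set $\tilde B_e=B_e$ with probability $1/2$, and $\tilde B_e=0$ otherwise.
> 3. Privately draw $\ell^\circ$, equal to $j$ with probability $4^{-j}$ for $1\le j\le L$, and equal to 0 otherwise.
> 4. Let $\ell$ be the largest of $\ell^\circ$ and the values $\ell_e$ with $\tilde B_e=1$.
> 5. Send $M=2\sum_ew_e\tilde B_ex_e+\beta_\ell N$, where $N$ has density proportional to $\mathrm e^{-\|y\|}$ on $\mathbb R^R$.

**Lemma 6.**

(i) Changing $B_e$ changes the density of $M$ by a factor of at most $\mathrm e^{\varepsilon_e}$.

(ii) Let the $B_e$ be independent with means $\pi_e$. Then $\mathbb EM=\sum_ew_e\pi_ex_e$. Moreover, if $y$ is a unit vector and $|\lambda|\max\{b,\sqrt R\max_ew_e\}\le1/32$, then
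$$\mathbb E\,\mathrm e^{\lambda\langle y,M-\mathbb EM\rangle}\le\exp\Big(C_0R\lambda^2\Big[(L+1)b^2+\sum_ew_e^2\pi_e\Big]\Big)$$
for an absolute constant $C_0$.

*Proof.* (i) Fix $\tilde B_{e'}$ for all $e'\ne e$. Let $P_0,P_1$ be the laws of $M$ for $\tilde B_e=0,1$. We must compare $P_0$ with $(P_0+P_1)/2$. Raising $\tilde B_e$ shifts the sum by a vector of norm at most $4w_e\le\beta_{\ell_e}$.

If $\ell_e=0$, the level $\ell$ is unaffected. The log-density changes by at most $4w_e/\beta_0\le\min\{\kappa_e,4\}/4\le\varepsilon_e$.

If $\ell_e\ge1$, then $\kappa_e\ge w_e/b>2\cdot2^{\ell_e}$, so $\mathrm e^{\varepsilon_e}>4\cdot4^{\ell_e}$ by (2). Under $P_1$ the level is at least $\ell_e$, and at such a level the shift changes the density by a factor of at most $\mathrm e$. The only level whose probability can increase is $\ell_e$, and then it increases from $4^{-\ell_e}$ to at most 1. Hence $P_1\le\mathrm e\,4^{\ell_e}P_0\le\mathrm e^{\varepsilon_e}P_0$. In the other direction, $(P_0+P_1)/2\ge P_0/2\ge\mathrm e^{-\varepsilon_e}P_0$.

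(ii) The mean follows from the symmetry of $N$. We use the classical identity $\mathbb E\,\mathrm e^{u\langle y,N\rangle}=(1-u^2)^{-(R+1)/2}$, whose right side is at most $\mathrm e^{2Ru^2}$ for $|u|\le1/2$.

If $\ell_e\ge1$, then $\beta_{\ell_e}<8w_e$. So $|\lambda|\beta_\ell\le1/2$ and $\beta_\ell^2\le\beta_{\ell^\circ}^2+64\sum_ew_e^2\tilde B_e$. Integrating out $N$ bounds the expectation by
$$\mathbb E\,\mathrm e^{2R\lambda^2\beta_{\ell^\circ}^2}\prod_e\mathbb E\,\mathrm e^{X_e},\qquad X_e=2\lambda w_e\langle y,x_e\rangle(\tilde B_e-\mathbb E\tilde B_e)+128R\lambda^2w_e^2\tilde B_e.$$
For $1\le j\le L$ we have $2R\lambda^2\beta_j^2\le1/8$ and $4^{-j}\beta_j^2=\beta_0^2$. The first factor is therefore at most $\mathrm e^{2R\lambda^2\beta_0^2}(1+4LR\lambda^2\beta_0^2)$. Finally, $|X_e|\le1/4$, so
$$\mathbb E\,\mathrm e^{X_e}\le1+\mathbb EX_e+\mathbb EX_e^2\le1+O(R\lambda^2w_e^2\pi_e).\qquad∎$$

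### C. Planning the Questions

Assume $\Phi^*_{\rm int}>0$. The analyst maintains a partition of the users into *clusters*. Within a cluster she knows the labels up to a common sign. She also keeps a random *sketch* for each cluster. If two sketches are strongly correlated, their inner product reveals the relative sign of the two clusters.

The correlations can be planned before any message is sent. The plan represents the sketch of a cluster $S$ by a unit vector $u(S)$, which has one coordinate for each user and one for each query. Write $\mathbf 1_a$ for the basis vector of coordinate $a$. Define
$$m(u)=\sum_{i\in V}u_i,\qquad \operatorname{rank}(S)=\big(\lfloor\log m(u(S))\rfloor,\ \lfloor\log|S|\rfloor\big).$$
The *mass* $m(u)$ counts only user coordinates, so it is at most $\sqrt n$.

A query averages the vectors of neighboring clusters. If the average is long, it is correlated with one of them, and we merge. If it is short, normalizing it amplifies its mass.

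> **Algorithm 2: The plan (public parameters only)**
>
> Start with singleton clusters and $u(\{i\})=\mathbf 1_i$. While there are at least two clusters, plan one round as follows.
>
> 1. Call the clusters of lexicographically smallest rank *active*.
> 2. For each active $S$, create a query $a$ and apply Lemma 3 to $\partial S$. For $e\in\partial S$, let $T_e$ be the cluster at the other end of $e$. Put
> $$y_a=\sum_{e\in\partial S}f_e\,u(T_e)+\tfrac14\mathbf 1_a,\qquad r_a=\|y_a\|,\qquad u^a=y_a/r_a.$$
> 3. If $r_a\ge1/2$, link $S$ to a cluster $T\ne S$ with $\langle u^a,u(T)\rangle\ge3/8$.
> 4. Each connected component of the links, possibly a single cluster, becomes a new cluster. It retains a vector of largest mass among its members' vectors $u(S)$ and their new vectors $u^a$.

**Lemma 7.** Step 3 is always possible. The plan ends within $(1+\log n)^2$ rounds. With $K=\lceil3\log n\rceil$, there are at most $nK$ queries, and each pair lies in the cut of at most $K$ of them.

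*Proof.* The coordinate $a$ is new. So if $r_a\ge1/2$,
$$\sum_ef_e\langle u^a,u(T_e)\rangle=\big\langle u^a,y_a-\tfrac14\mathbf 1_a\big\rangle=r_a-\frac1{16r_a}\ge\frac38.$$
Since $f$ is a probability vector, some $T_e$ can serve as $T$.

Neither coordinate of the rank of a user's cluster ever decreases. We claim that one of them increases whenever the cluster is active. Let $S$ be active with rank $(\alpha,\gamma)$, so that every cluster has mass at least $2^\alpha$.

- If $r_a<1/2$, then $m(u^a)\ge2^\alpha/r_a>2^{\alpha+1}$.
- If $S$ is linked to a cluster of mass at least $2^{\alpha+1}$, the merged cluster retains at least that mass.
- Otherwise $S$ is linked to a cluster $T$ whose first coordinate is $\alpha$. Minimality gives $|T|\ge2^\gamma$, so $|S\cup T|\ge2^{\gamma+1}$.

This proves the claim. The two coordinates lie in $[0,\frac12\log n]$ and $[0,\log n]$. Each user is therefore in an active cluster at most $\frac32\log n$ times, which gives both bounds on queries. The smallest rank increases in every round, which gives the bound on rounds. ∎

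### D. Interactive Recovery

Let $R=\lceil C_1\log n\rceil$ for a large absolute constant $C_1$. Let $\operatorname{clip}$ be projection onto the ball of radius 2 in $\mathbb R^R$.

> **Algorithm 3: Interactive recovery under FGR-DP**
>
> *Public coins.* For each pair $e$, draw $(W_e^0,W_e^1)$ by Lemma 5. Both endpoints can compute the $K$ *copies* $W_e^{A_e}$. For each user $i$ and query $a$, draw $g_i,g_a\sim\mathcal N(0,I_R/R)$. All draws are independent.
>
> *Start.* Set $\tau_i=1$ and $z(\{i\})=g_i$ for all $i$.
>
> *In each round of the plan:*
>
> 1. For each query $a$, with cluster $S$, and each $e=\{i,j\}\in\partial S$, put
> $$x_e=\eta_e\tau_i\tau_j\operatorname{clip}(z(T_e)),\qquad w_e=4Kf_e/\delta_e.$$
> 2. Each user $k$ who owns pairs in this query runs Algorithm 1 with scale $4Kb_k$. Her input is the next unused copy of each pair she owns.
> 3. Let $M_a$ be the sum of these messages. The analyst computes
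> $$z^a=\frac1{r_a}\Big(M_a-\sum_ew_e\mu_ex_e+\tfrac14g_a\Big).$$
> 4. A link from $S$ to $T$, made by query $a$, receives the sign of $\langle z^a,z(T)\rangle$.
> 5. In each component, root a spanning tree of links at the member whose vector the plan retained. Multiply $\tau$ on each member by the product of the signs on its path to the root. Retain the corresponding sketch, $z(S)$ or $z^a$.
>
> *Output* $\tau$.

**Theorem 3.** Algorithm 3 satisfies FGR-DP.

*Proof.* By (4), $w_e\le\kappa_e\cdot4Kb_{o(e)}$, and clipping gives $\|x_e\|\le2$. So every call to Algorithm 1 is valid after every history.

Fix the public coins. Changing $A_e$ changes at most one copy, and the plan assigns that copy to at most one call. By Lemma 6(i), the conditional density of that message changes by a factor of at most $\mathrm e^{\varepsilon_e}$. The conditional densities of all other messages are unchanged. ∎

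**Theorem 4.** If $\Phi^*_{\rm int}\ge C\log^5n$ for a sufficiently large absolute constant $C$, then for every $\sigma$, Algorithm 3 outputs $\pm\sigma$ with probability at least $1-1/n$.

*Proof.* Fix $\sigma$ and write $\Phi=\Phi^*_{\rm int}$. The *orientation* of a current cluster is $\rho(S)=\sigma_i\tau_i$, where $i=\min S$. For a query $a$, let $\rho_a$ be the orientation of its cluster at the start of the round, and put
$$\zeta_a=M_a-\sum_ew_e\mu_ex_e-\sum_ef_es_ex_e.\tag{5}$$
These quantities are defined whether or not earlier rounds made mistakes.

*Step 1: the error of one query.* Order the queries by round. Let $\mathcal F_a$ be generated by the $g_i$ and by the copies, private coins and Gaussian vectors used in earlier queries. The algorithm uses $(W_e^0,W_e^1)$ only through the copies. Hence $\rho_a$ and the vectors $x_e$ of query $a$ are $\mathcal F_a$-measurable.

By Lemma 5, the copies used in query $a$ are independent of one another and of $\mathcal F_a$. Their means are $\pi_e=\mu_e+s_e\delta_e/(4K)\le4v_e$. It follows that $\zeta_a=M_a-\mathbb E[M_a\mid\mathcal F_a]$.

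The number $J$ of this query satisfies $J\ge\Phi/4\ge R$ when $C$ is large. By (4),
$$\sqrt R\,w_e\le\frac{8K}{\sqrt J},\qquad \sum_k(4Kb_k)^2+\sum_ew_e^2\pi_e\le\frac{320K^2}J.$$
Also $w_e/(4Kb_k)\le2\sqrt n$, so $L\le\log n$ in every call. Apply Lemma 6(ii) to each owner and multiply the bounds. For an absolute constant $C_2$ and every unit vector $y$, this gives
$$\mathbb E\big[\mathrm e^{4\lambda\langle y,\zeta_a\rangle}\mid\mathcal F_a\big]\le\exp\Big(\frac{C_2RK^2\lambda^2\log n}{\Phi}\Big)\quad\text{for }|\lambda|\le\frac{\sqrt\Phi}{C_2K}.\tag{6}$$

*Step 2: all errors together.* Define matrices $G$ and $Z$ with $R$ rows and one column for each coordinate of the plan. For a user $i$, their columns are $\sigma_ig_i$ and $0$. For a query $a$, they are $\rho_ag_a$ and $4\rho_a\zeta_a$. Let $\mathcal U$ consist of all the vectors $\mathbf 1_i$ and $u^a$. It is a deterministic set of at most $n(K+1)$ unit vectors.

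Each $g_a$ is symmetric and independent of $\mathcal F_a$, so $G$ has independent $\mathcal N(0,1/R)$ entries. For fixed unit vectors $u,u'$, chi-squared concentration and polarization give
$$|\langle Gu,Gu'\rangle-\langle u,u'\rangle|\le0.1\tag{7}$$
except with probability $4\mathrm e^{-\Omega(R)}$. For large $C_1$, (7) holds for all $u,u'\in\mathcal U$ except with probability $1/(2n)$.

Now fix $u\in\mathcal U$ and a unit vector $y$. Apply (6) successively to the queries, with $\lambda=100R\rho_au_a$, where $u_a$ is coordinate $a$ of $u$. These values are admissible for large $C$. Since $\sum_au_a^2\le1$ and $R^2K^2\log n=O(\log^5n)$,
$$\mathbb E\,\mathrm e^{100R\langle y,Zu\rangle}\le\exp\Big(\frac{10^4C_2R^3K^2\log n}\Phi\Big)\le\mathrm e^R.$$
Hence $\Pr[\langle y,Zu\rangle>1/20]\le\mathrm e^{-4R}$. Take a union bound over $\mathcal U$ and over a $\frac12$-net of the sphere with at most $5^R$ points. Except with probability $1/(2n)$, we get $\|Zu\|\le0.1$ for all $u\in\mathcal U$.

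Assume both events hold, and put $\Xi=G+Z$. By (7), $\|Gu\|\le1.05$. So for all $u,u'\in\mathcal U$,
$$\|\Xi u\|<2,\qquad |\langle\Xi u,\Xi u'\rangle-\langle u,u'\rangle|\le0.32<\tfrac38.\tag{8}$$

*Step 3: the execution follows the plan.* We show by induction that, at the start of every round and at termination, every cluster $S$ satisfies
$$\sigma_i\tau_i=\rho(S)\ \text{ for all }i\in S,\qquad \rho(S)z(S)=\Xi u(S).\tag{9}$$
This holds initially. Suppose it holds at the start of a round. By (8), clipping has no effect. So for a query $a$ with cluster $S$,
$$s_ex_e=\rho(S)\rho(T_e)z(T_e)=\rho(S)\,\Xi u(T_e).$$
Substituting into (5) and the definition of $z^a$ gives
$$\rho(S)z^a=\frac1{r_a}\Big(\sum_ef_e\,\Xi u(T_e)+\tfrac14\Xi\mathbf 1_a\Big)=\Xi u^a.$$
If $a$ links $S$ to $T$, then (8) and the choice of $T$ yield
$$\rho(S)\rho(T)\langle z^a,z(T)\rangle=\langle\Xi u^a,\Xi u(T)\rangle>0.$$
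Every link therefore receives the sign $\rho(S)\rho(T)$. After step 5 of the algorithm, all members of a component have the orientation of its root, whose sketch is retained. This restores (9).

At termination the only cluster is $V$, so $\tau=\pm\sigma$. ∎

Theorems 2–4 and Lemma 7 prove Theorem 1(a). The protocol never computes the minimum cut. It solves $O(n\log n)$ convex quadratic programs and performs polynomially many further arithmetic and sampling operations. The proof uses only the values $J$ of those programs. So the plan either certifies success or exhibits a cut of capacity $O(\log^5n)$.

## VI. Lower Bounds

We fix the public coins throughout. Every bound holds for each of their values and therefore on average.

### A. Any Number of Rounds

The first bound applies to any two random graphs with independent edges.

**Lemma 8.** Let $P_\pi$ be the transcript law of an interactive FGR-DP protocol when the bits are independent with means $\pi_e$. Then
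$$\mathrm{TV}(P_\pi,P_{\pi'})^2\le\sum_i\Big(\sum_{e\ni i}\kappa_e|\pi_e-\pi'_e|\Big)^2.$$

*Proof.* Put $x_e=\kappa_e|\pi_e-\pi_e'|$. First suppose that $\pi$ and $\pi'$ differ only on a matching $M$, and condition on the bits outside $M$. Each factor in (1) then depends on at most one random bit. Averaging over these bits gives a factorization
$$P_\pi(t)=r_0(t)\prod_{e\in M}r_e(t,\pi_e).$$
Let $\pi^{(e)}$ be $\pi$ with only coordinate $e$ replaced by $\pi'_e$. The factorization shows that $\ln(P_\pi/P_{\pi'})=\sum_{e\in M}\ln(P_\pi/P_{\pi^{(e)}})$.

Both $P_\pi$ and $P_{\pi^{(e)}}$ are mixtures of the transcript laws given $A_e=0$ and $A_e=1$. Using $\mathrm{KL}\le\chi^2$ and Lemma 1,
$$\mathrm{KL}(P_\pi\|P_{\pi'})=\sum_{e\in M}\mathrm{KL}(P_\pi\|P_{\pi^{(e)}})\le\|x\|^2.$$
Pinsker's inequality gives $\mathrm{TV}\le\|x\|/\sqrt2$. By convexity, this also holds without the conditioning.

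In general, pairs with $\kappa_e=0$ do not affect the transcript law. For the others, decompose $x$ by Lemma 4. In step $k$, move each $\pi_e$ toward $\pi'_e$ by $x_e^{(k)}/\kappa_e$. Each step changes only a matching, so the triangle inequality gives $\mathrm{TV}\le\sum_k\|x^{(k)}\|/\sqrt2\le\|D\|$. ∎

### B. One Round

Fix $U$ and $F\subseteq\partial U$. For $\theta\in[-1,1]$, let $P_{\sigma,\theta}$ be the transcript law when the bits are independent with means
$$\mu_e+\theta\delta_es_e\ \text{ on }F,\qquad \mu_e\ \text{ on }\partial U\setminus F,\qquad \mu_e+\delta_es_e\ \text{ elsewhere}.$$

In one round a user does not know how to sign her edges, so their contributions should add in squares. However, shared edges make the messages dependent even given $\sigma$. We handle this by conditioning on the graph and centering the signs.

**Lemma 9.** For a one-round FGR-DP protocol and uniform $\sigma$,
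$$\mathbb E_\sigma\mathrm{TV}(P_{\sigma,1},P_{\sigma,-1})\le\sqrt{5\,\Psi_{\rm one}(F)}.$$

*Proof.* Fix $|\theta|<1$. For $e\in F$, write $d=\theta\delta_e$ and define
$$\psi_e=\frac{s_e-d(A_e-\mu_e)/v_e}{1-d^2/v_e}.$$
Bayes' rule gives $\mathbb E[s_e\mid A_e]=d(A_e-\mu_e)/v_e$. Consequently,
$$\mathbb E[\psi_e\mid A_e]=0,\qquad \mathbb E[\psi_e\mid s_e]=s_e,\qquad \mathbb E\psi_e^2=\frac1{1-\theta^2h_e}\le\frac1{1-\theta^2}.\tag{10}$$
Also $\mathbb E[\psi_eA_e\mid s_e]=s_e\xi_e$, where $\xi_e=(\mu_e-d^2/\mu_e)/(1-d^2/v_e)$. The denominator is the sum of the nonnegative numbers $\mu_e-d^2/\mu_e$ and $1-\mu_e-d^2/(1-\mu_e)$. Hence $0\le\xi_e\le1$.

Here (1) reads $P(t\mid A)=\prod_iQ_i$, with $Q_i=Q_i(t_i\mid\mathbf a_i)$. The supports do not depend on $A$, because the budgets are finite. For $e=\{i,j\}$, let $Q_i^0,Q_i^1$ be $Q_i$ with $A_e$ set to 0 and 1. Put
$$\Delta_{ij}=Q_i^1-Q_i^0,\qquad \gamma_{ij}=\Delta_{ij}/Q_i.$$
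Since $Q_i=Q_i^0+A_e\Delta_{ij}$, expanding both sides verifies that
$$s_e(Q_i^1Q_j^1-Q_i^0Q_j^0)=\mathbb E_{A_e}\big[\psi_e(\Delta_{ij}Q_j+Q_i\Delta_{ji})\big]+s_e(1-2\xi_e)\Delta_{ij}\Delta_{ji}.$$
The expectation is over $A_e$, given $\sigma$ and the other bits.

Multiply this identity by $\delta_e\prod_{k\ne i,j}Q_k$, average over the other bits, and sum over $F$. The left side becomes $\partial_\theta P_{\sigma,\theta}(t)$. Thus
$$\partial_\theta P_{\sigma,\theta}(t)=\mathbb E_A\big[P(t\mid A)\,H\mid\sigma\big],\tag{11}$$
where
$$H=\sum_i\Gamma_i+\sum_{e=\{i,j\}\in F}\delta_es_e(1-2\xi_e)\gamma_{ij}\gamma_{ji},\qquad \Gamma_i=\sum_{j:\{i,j\}\in F}\delta_{ij}\psi_{ij}\gamma_{ij}.$$

Given $(\sigma,A)$, the messages are independent, and $\gamma_{ij}$ is a mean-zero function of $t_i$. Hence the $n+|F|$ displayed terms of $H$ are pairwise orthogonal.

For fixed $i$ and uniform $\sigma$, the pairs $(s_{ij},A_{ij})$ are independent across $j$. The message $t_i$ depends only on $\mathbf a_i$. So given $(\mathbf a_i,t_i)$, the $\gamma_{ij}$ are fixed, and the $\psi_{ij}$ are independent with mean zero by (10). The summands of $\Gamma_i$ are therefore orthogonal too.

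Let $\chi_{ij}=\mathbb E[\gamma_{ij}^2\mid A]$. Lemma 1, applied to the two independent messages $(t_i,t_j)$, gives $(1+\chi_{ij})(1+\chi_{ji})\le1+\kappa_e^2$. It follows that
$$\mathbb EH^2\le\sum_{e=\{i,j\}\in F}\delta_e^2\,\mathbb E\big[\psi_e^2(\chi_{ij}+\chi_{ji})+\chi_{ij}\chi_{ji}\big]\le\frac{2\,\Psi_{\rm one}(F)}{1-\theta^2}.$$
By (11), $\mathbb E_\sigma\sum_t|\partial_\theta P_{\sigma,\theta}(t)|\le\mathbb E|H|$. The expected distance is thus at most
$$\frac12\int_{-1}^1\sqrt{\frac{2\,\Psi_{\rm one}(F)}{1-\theta^2}}\;d\theta=\frac\pi{\sqrt2}\sqrt{\Psi_{\rm one}(F)}\le\sqrt{5\,\Psi_{\rm one}(F)}.\qquad∎$$

### C. Proof of Theorem 1(b)

Let $F\subseteq\partial U$ attain the minimum in $\Phi_\star(\partial U)$, and put $h=\sum_{e\in\partial U\setminus F}h_e$. Let $P_\sigma$ be the transcript law under the labels $\sigma$, and define $P_{\sigma,\theta}$ as above.

We have $\mathrm{KL}(\mathrm{Ber}(\mu_e\pm\delta_e)\,\|\,\mathrm{Ber}(\mu_e))\le h_e$. By data processing and Pinsker's inequality, both $\mathrm{TV}(P_\sigma,P_{\sigma,1})$ and $\mathrm{TV}(P_{\sigma,-1},P_{\sigma^U})$ are at most $\sqrt{h/2}$.

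In all three models,
$$\mathbb E_\sigma\mathrm{TV}(P_{\sigma,1},P_{\sigma,-1})\le\sqrt{5\,\Psi_\star(F)}.$$
For one round, this is Lemma 9. For interactive protocols, Lemma 8 gives the bound $2\sqrt{\Psi_{\rm int}(F)}$. For a curator, change the pairs of $F$ one at a time. By Lemma 1, each change costs at most $2\delta_e\cdot\kappa_e/2=c_e$, so the distance is at most $\min\{1,\Psi_{\rm cen}(F)\}\le\sqrt{\Psi_{\rm cen}(F)}$.

By the triangle inequality and Cauchy–Schwarz,
$$\mathbb E_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^U})\le\sqrt{2h}+\sqrt{5\,\Psi_\star(F)}\le3\sqrt{\Phi_\star(\partial U)}.$$
The map $\sigma\mapsto\sigma^U$ preserves the uniform law and reverses $\sigma_i\sigma_j$. Any guess of $\sigma_i\sigma_j$ is therefore correct with probability at most $\frac12+\frac12\mathbb E_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^U})$. Exact recovery determines $\sigma_i\sigma_j$, so the last claim follows by taking a minimum cut. ∎

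## VII. Conclusions

For two communities with known edge probabilities, one minimum cut decides, up to logarithmic factors, whether a public budget matrix permits exact recovery under pure FGR-DP. The trust model determines how the cut is measured. A curator adds the contributions of its pairs, and a one-round protocol adds their squares. An interactive protocol adds them within each user and then adds the squares across users.

Several questions remain open. Some logarithmic factor is needed in Theorem 1(a), even without privacy [8], but we do not claim that $\log^5n$ is optimal. Theorem 1(b) gives a sufficient condition for hiding whether two particular users share a community, and we have not characterized when that single fact can be learned. More than two communities, unknown edge probabilities and approximate privacy are also outside our results.

## References

[1] L. Zheng, B. Deng, T. Zhang, Y. Shen, and Y. Cao, "Graph analysis in decentralized online social networks with fine-grained privacy protection," arXiv:2212.05253, 2022.

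[2] J. Imola, T. Murakami, and K. Chaudhuri, "Locally differentially private analysis of graph statistics," *USENIX Security*, 2021.

[3] T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith, "Triangle counting with local edge differential privacy," *ICALP*, 2023.

[4] X. Chen and P. Peng, "The power of interaction in locally edge-private subgraph counting," arXiv:2611.05038, 2026.

[5] Z. Jorgensen, T. Yu, and G. Cormode, "Conservative or liberal? Personalized differential privacy," *ICDE*, 2015.

[6] X. Gu, M. Li, L. Xiong, and Y. Cao, "Providing input-discriminative protection for local differential privacy," *ICDE*, 2020.

[7] C. L. Canonne and Y. Sun, "Private distribution testing with heterogeneous constraints: Your epsilon might not be mine," arXiv:2309.06068, 2023.

[8] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

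[9] Y. Chen, C. Suh, and A. J. Goldsmith, "Information recovery from pairwise measurements," *IEEE Trans. Inf. Theory*, 2016.

[10] M. Seif, D. Nguyen, A. Vullikanti, and R. Tandon, "Differentially private community detection for stochastic block models," *ICML*, 2022.

[11] H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, and S. Tiegel, "Private estimation algorithms for stochastic block models and mixture models," *NeurIPS*, 2023.

[12] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós, and S. Lattanzi, "An efficient private algorithm for community detection," arXiv:2606.14540, 2026.

[13] J. Hehir, A. Slavković, and X. Niu, "Consistent spectral clustering of network block models under local differential privacy," *J. Privacy and Confidentiality*, 2022.

[14] M. Seif, L. Xie, A. J. Goldsmith, and H. V. Poor, "Differentially private online community detection for censored block models: Algorithms and fundamental limits," arXiv:2405.05724, 2024.

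[15] V. Suppakitpaisarn and S. Mukherjee, "Locally differentially private graph clustering via the power iteration method," preprint, 2025.

[16] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NIPS*, 2014.

[17] M. Brennan, G. Bresler, and W. Huleihel, "Universality of computational lower bounds for submatrix detection," *COLT*, 2019.

[18] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, 2011.

[19] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," *STOC*, 2019.

[20] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," *FOCS*, 2019.

[21] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[22] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

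[23] D. R. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, 1996.

[24] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," *SIGMOD*, 2011.
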